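# Learning Uniformly Positive Markov Networks of Bounded Treewidth and Unbounded Degree in Pseudo Independent Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo independent (PI) domains force a learning algorithm to examine several variables at once. Ideally, the exponent of its running time should depend on the size of the interactions and not on the size of the cliques. The known finite-sample guarantees of this kind require a bound on the degree, or on the total interaction at each variable. For networks of treewidth $w$ and unbounded degree, the known algorithms take time $n^{O(w)}$.

We remove $w$ from the exponent for domains of $n$ variables that satisfy three conditions. Interactions involve at most $r$ variables. In some ordering, every conditional probability of a variable given its predecessors is at least $\delta$. Every link has strength at least $\alpha$. Given these bounds, our algorithm learns a chordal I-map with the smallest possible cliques from $f\log n$ cases in time $f\,n^{O(r)}$. The factor $f$ is independent of $n$ and doubly exponential in $w$. Neither faithfulness nor a degree bound is assumed. The algorithm also learns an I-map for graphs of bounded $\infty$-admissibility, which include all graphs of bounded treewidth and all graphs of bounded degree. Its exponent is optimal up to a constant factor unless sparse noisy parities can be learned in time $n^{o(r)}$.

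## 1 INTRODUCTION

In a *pseudo independent* (PI) model, variables are collectively dependent although proper subsets of them show marginal independence. Single link search cannot learn such models [18]. Hu and Xiang [8] studied PI submodels that are embedded in one another. They proposed a $k$-link lookahead search with backtracking, which learns a decomposable Markov network (DMN) in $O(n^{2(k+1)})$ steps. An attractive feature of this bound is that the clique size affects the cost of each step but does not appear in the exponent of $n$. Their analysis assumes that dependence is tested without error.

Later work has given guarantees for finite data, along two lines.

The first line bounds the *treewidth* $w$. Trees are learned by the method of Chow and Liu [5]. For general $w$, Narasimhan and Bilmes [14] and Chechetka and Guestrin [4] learn a DMN close to the domain model, with no restriction on the degree. They search through the candidate separators, which takes time $n^{O(w)}$.

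The second line bounds the *degree*, or the total interaction at each variable. Bresler [2] treated Ising models. Klivans and Meka [10], Hamilton, Koehler and Moitra [7], and Vuffray, Misra and Lokhov [16] treated interactions of order $r$, in time $n^{O(r)}$ from $O(\log n)$ cases. Their bounds grow at least exponentially with the total interaction at a variable. One variable with many children is enough to make them superpolynomial.

Other work counts independence tests under faithfulness [11], or assumes a higher-order form of faithfulness [13]. To our knowledge, no algorithm has been shown to learn networks of bounded treewidth and unbounded degree, without faithfulness, with an exponent independent of the treewidth.

In this paper we give such an algorithm. It uses $O(\log n)$ cases and time $n^{O(r)}$, where the constant in the exponent is absolute. It requires known bounds on the order, on the treewidth and on the strength of the weakest link, together with a uniform positivity condition. For example, it applies to every Bayesian network with at most $r-1$ parents per variable, table entries at least $\delta$, and a moral graph of treewidth at most $w$, provided that the links of its minimal I-map have strength at least $\alpha$. Variables may have any number of children, and PI submodels may be embedded to any depth.

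The proof needs less than bounded treewidth. It uses a graph parameter that is also bounded by the degree, so one theorem covers both classes of graphs above. It does not cover tables with zeros or arbitrarily weak links, which the slower algorithms of [4, 14] allow.

Section 2 gives the definitions and section 3 describes the algorithm. We prove its correctness in section 4 and bound its cost in section 5. Section 6 shows two respects in which the result cannot be improved.

## 2 BACKGROUND

Let $V$ be a set of $n$ variables, each with values $0,\dots,q-1$. A probabilistic domain model (PDM) is a distribution $P$ over $V$, which we always take to be strictly positive. A *clique* is any completely connected set. For a set $Y$ of nodes, $\partial Y$ denotes the nodes outside $Y$ that have a neighbor in $Y$. A subscript on $\partial$ names the graph when needed.

A *feature* $t=(T,b)$ consists of a set $T\subseteq V$ and an assignment $b$ of nonzero values to $T$. Its function is $\phi_t(x)=1[x_T=b]$, and we say that $t$ *involves* the variables of $T$. The empty feature is the constant 1. Every function has a unique expansion in features. The coefficient of $\phi_t$ is an alternating sum of $2^{|T|}$ values of the function. A function of $k$ variables uses at most $q^k$ features.

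The *strength* of a pair $(u,v)$ is the largest absolute value of a log odds ratio
$$\ln\frac{P(a,b,x)\,P(a',b',x)}{P(a,b',x)\,P(a',b,x)},$$
where $a,a'$ are values of $u$, $b,b'$ are values of $v$, and $x$ is an assignment to all other variables. The pairs of nonzero strength are the links of the minimal I-map $G$. In the expansion $\ln P=\sum_t\theta_t\phi_t$, a coefficient $\theta_t$ can be nonzero only if $T$ is a clique of $G$ [12]. A link may have large strength even though its ends are marginally independent.

**Definition 1 (Order)** *A PDM has **order** $r$ if $\theta_t=0$ whenever $t$ involves more than $r$ variables.*

**Definition 2 (Uniform positivity)** *A PDM is **$\delta$-positive** if, in some ordering of $V$, each value of each variable has probability at least $\delta$ given any assignment to the earlier variables.*

The ordering is not known to the learner. A Bayesian network with at most $r-1$ parents per variable and table entries at least $\delta$ is $\delta$-positive and has order $r$. The condition allows a variable to be almost determined by its children. By the chain rule, it gives
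$$P(x_U)\ge\delta^{|U|}\qquad\text{for every } U\subseteq V. \tag{1}$$

**Definition 3 (Width)** *A graph has **width** at most $w$ if every nonempty set $Z$ of nodes has a member $u$ for which some set $Y$ satisfies $Y\cap Z=\{u\}$ and $|\partial Y|\le w$.*

By Menger's theorem, this parameter is the $\infty$-admissibility [6]. It is inherited by subgraphs. The node $u$ has at most $w$ neighbors in $Z$. Hence the nodes can be ordered so that each has at most $w$ earlier neighbors.

A graph of degree at most $w$ has width at most $w$, since we may take $Y=\{u\}$. So does a graph of treewidth at most $w$. To see this, take a perfect elimination ordering of a chordal supergraph $H$ whose cliques have at most $w+1$ nodes. Let $u$ be the first member of $Z$. Let $Y$ consist of $u$ and the earlier nodes that can be reached from $u$ through earlier nodes. Every member of $\partial Y$ is a later neighbor of $u$ in $H$, so $|\partial Y|\le w$.

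**Definition 4 (Closure)** *The **closure** $G^+$ links two nodes whenever no set of at most $w$ other nodes separates them in $G$.*

This is the "improved graph" used in treewidth algorithms [1]. It contains $G$, so it is an I-map. It equals $G$ when the degree is at most $w$. If $|C|\le w$, then no link of $G^+$ joins two components of $G-C$. Three facts follow.

(C1) If $|\partial_GY|\le w$, then $\partial_{G^+}Y=\partial_GY$.

(C2) Two nodes joined by $w+1$ internally disjoint paths of $G^+$ are linked in $G^+$.

(C3) Every graph between $G$ and $G^+$ has closure $G^+$.

## 3 THE LEARNING ALGORITHM

Call a variable of large degree a *hub*. Hubs cause three difficulties.

First, a hub is almost determined by its neighbors, so conditioning on all other variables hides its links. We therefore finish the variables one at a time. Before examining $u$, we ignore a set of finished variables around it, chosen by a minimum cut in the graph learned so far.

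Second, an average of many noisy copies of a hub predicts almost as well as the hub. With $O(\log n)$ cases, regression alone may confuse the two. The function *candidates* resolves this by arranging the features in a suitable order.

Third, we must not declare a variable finished while some of its links are unknown. The function *lookahead* checks this. We shall prove that its threshold can be chosen independently of the degree.

Assume $r\ge2$ and $w\ge1$. The algorithm uses the constants
$$s=q^w,\qquad L=s\,2^w(2w+1)\ln(1/\delta),\qquad \gamma=(\delta/2)^{w+r},$$
$$R=4(s+1)(1+2/\gamma)^{s+1},\qquad \tau_j=(\alpha/s)R^{-2j-1}\quad(0\le j\le s),$$
$$\mu=\frac{\tau_s}{2RL},\qquad w_1=w+q^{w+2}s(s+1)r .$$
It also uses a threshold $\kappa$ from Lemma 9 and an accuracy $\varepsilon$ from Theorem 5. None of these depends on $n$. Below, $Z$ is the set of unfinished variables and $K$ is the graph learned so far.

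```
Algorithm PEEL
Input: a dataset D over V, and the bounds r, w, δ, α.
Return: the learned graph.
begin
1   Z := V;  K := the graph on V with no links;
2   while Z is not empty do
3     for each u in Z do
4       find Y with Y ∩ Z = {u} and |∂_K Y| ≤ w;
          if there is none, try the next u;
5       S := ∂_K Y ∪ candidates(u, Y);
6       if lookahead(u, Y, S) ≥ κ/2, try the next u;
7       for each v in S ∩ Z do
8         if K has w+1 internally disjoint u-v paths with
            interiors in Y \ {u}, then mark v;
9         else find C ⊆ Y \ {u}, |C| ≤ w, meeting all such paths,
            and mark v if (u,v) has strength above α/2 in the
            empirical marginal over {u} ∪ S ∪ C;
10      link u to the marked variables, clear the marks,
          remove u from Z, and go to line 2;
11    halt with failure;
12  return the closure of K.
end
```

Lines 4, 8, 9 and 12 use maximum flow computations. In line 4, we join a new sink to all of $Z\setminus\{u\}$, find a minimum node cut between $u$ and the sink, and take the component of $u$.

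For the function $lookahead(u,Y,S)$, put $O=V\setminus(Y\cup S)$ and define
$$\Delta=\max\ \big\|P(X_T\mid X_u=a,\,X_S=\sigma)-P(X_T\mid X_u=a',\,X_S=\sigma)\big\|_1 .$$
The maximum is over all values $a,a'$, all assignments $\sigma$, and all $T\subseteq O$ with $|T|\le r-1$. The function returns the empirical value of $\Delta$. It thus looks ahead by at most $r-1$ links at $u$.

For the function *candidates*, put $S_0=\partial_KY$ and $O=V\setminus(Y\cup S_0)$. Let $\mathcal T$ be the set of features that involve at most $r-1$ variables, all in $O$. Given $\sigma$ and $a\ne a'$, let $E$ be the event $X_{S_0}=\sigma,\ X_u\in\{a,a'\}$. Writing $\hat{\mathbb E}$ for the average over $D$, define
$$\langle g,g'\rangle=\hat{\mathbb E}[1_E\,gg'],\qquad \|g\|^2=\langle g,g\rangle,$$
$$\mathrm{loss}(g)=\hat{\mathbb E}\big[1_E\big(\ln(1+e^{g})-g\,1[X_u=a]\big)\big].$$
The *residual* of $\phi_t$ against a set $\mathcal S$ of other features is $g=\phi_t-\sum_{t'\in\mathcal S}c_{t'}\phi_{t'}$, where $c$ minimizes $\|g\|^2+2\mu\|c\|_1$.

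```
Function candidates(u, Y)
begin
1   W := ∅;
2   for each assignment σ to S0 and each pair of values a ≠ a' do
3     F̂ := a combination of 𝒯 with coefficients of ℓ1 norm ≤ L,
        whose loss is within ε of the least such loss;
4     𝒮 := 𝒯;
5     while 𝒮 is not empty do
6       for each t in 𝒮, g_t := residual of φ_t against 𝒮 \ {t};
7       remove from 𝒮 one t with ⟨g_t, φ_t⟩ ≥ γ/2, keeping its g_t;
8     for j := 0 to s do
9       I := ∅;
10      for each t in the order of removal do
11        z := ⟨g_t, F̂ − Σ_{t' in I} ĉ_{t'} φ_{t'}⟩ / ⟨g_t, φ_t⟩;
12        if |z| > τ_j and |I| < s, add t to I and set ĉ_t := z;
13      add to W every variable involved in a feature of I;
14  return W.
end
```

If line 7 finds no feature, the algorithm halts with failure. By construction, $|W|\le w_1-w$, so $|S|\le w_1$ in PEEL.

Several ingredients are familiar. Line 3 is $\ell_1$-constrained logistic regression, as in [17]. Penalized residuals are used as test functions in [19]. Removing features one at a time to handle correlated designs is related to the peeling procedure of Kelner, Koehler, Meka and Rohatgi [9].

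## 4 PROPERTY

Put $m_0=w_1+2w+2r$. Call a dataset *$\varepsilon$-accurate* if each empirical marginal over at most $m_0$ variables is within $\varepsilon$ of the true marginal in $\ell_1$ distance. This is the only property of the data that we use.

**Theorem 5** *There is an $\varepsilon>0$, computable from $q,r,w,\delta,\alpha$ alone, with the following property. Let $P$ be a $\delta$-positive PDM of order $r$. Suppose that its minimal I-map $G$ has width at most $w$ and that every link has strength at least $\alpha$. Then PEEL returns $G^+$ on every $\varepsilon$-accurate dataset.*

Throughout this section, $P$ satisfies these assumptions. The phrase "for small $\varepsilon$" means for $\varepsilon$ below a positive bound computable from the five parameters.

We shall use the following situation repeatedly.

(★) $V$ is partitioned into $Y,S,O$, with $u\in Y$, and no link of $G$ joins $Y\setminus\{u\}$ to $O$.

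In this situation, a term of $\ln P$ that involves a variable of $O$ involves none of $Y\setminus\{u\}$. Summing out $Y\setminus\{u\}$ gives, for some function $h$,
$$P(x_u,x_S,x_O)=h(x_u,x_S)\,\exp\Big(\sum_{t\text{ involving a variable of }O}\theta_t\phi_t(x)\Big). \tag{2}$$
In particular, for $v\in O$, the log odds ratios of $(u,v)$ in this marginal are the same as in $P$.

### 4.1 Finding candidates

Some features may be almost linear combinations of others. The first lemma shows that this cannot be true of every member of a set.

**Lemma 6** *Fix an assignment $x_U$. Let $\mathcal S$ be a nonempty set of features, each involving at most $d$ variables and none involving a variable of $U$. Then there is a $t\in\mathcal S$ such that*
$$\mathbb E\big[1[X_U=x_U]\,p^2\big]\ge(\delta/2)^{|U|+d}$$
*for every linear combination $p$ of $\mathcal S$ in which $\phi_t$ has coefficient 1.*

Proof:

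We use induction on $|U|+d$. If $U$ is empty and $\mathcal S$ contains only the empty feature, the expectation is 1.

Otherwise, let $v$ be the last variable, in the ordering of Definition 2, that lies in $U$ or is involved in $\mathcal S$. Condition on all variables before $v$. Each value of $v$ then has probability at least $\delta$.

If $v\in U$, the expectation is at least $\delta$ times the corresponding expectation for $U\setminus\{v\}$, and the induction hypothesis applies.

If $v\notin U$, choose a value $b$ that some feature of $\mathcal S$ assigns to $v$. Let $\mathcal S'$ consist of the features that assign $b$ to $v$, with $v$ deleted. Let $p_b$ and $p_0$ denote $p$ with $x_v$ set to $b$ and to 0. Then $p_b-p_0$ is the combination of $\mathcal S'$ with the same coefficients. Since $p_b^2+p_0^2\ge(p_b-p_0)^2/2$,
$$\mathbb E\big[1[X_U=x_U]\,p^2\big]\ge\frac\delta2\,\mathbb E\big[1[X_U=x_U]\,(p_b-p_0)^2\big].$$
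Apply the induction hypothesis to $\mathcal S'$ with $d-1$, and let $t$ be the corresponding feature of $\mathcal S$. □

**Lemma 7** *Suppose that (★) holds with $S=S_0=\partial_KY$ and $|S_0|\le w$. For small $\varepsilon$, the function candidates does not fail. If $u$ has at most $w$ neighbors in $O$, then the returned set contains all of them.*

Proof:

Fix $\sigma,a,a'$.

*The ordering exists.* Let $g$ be a residual with coefficient vector $c$. Comparison with $c=0$ gives $\|g\|\le1$ and $\|c\|_1\le1/(2\mu)$. The optimality conditions give
$$|\langle g,\phi_{t'}\rangle|\le\mu\ \text{ for the other features } t',\qquad \langle g,\phi_t\rangle=\|g\|^2+\mu\|c\|_1. \tag{3}$$
Take $t$ from Lemma 6, with $U=S_0\cup\{u\}$ and the assignment $(\sigma,a)$. Expand $g^2$ into products of two features and use accuracy on each product. This gives
$$\|g\|^2\ge\gamma-\varepsilon\big(1+1/(2\mu)\big)^2\ge\gamma/2$$
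for small $\varepsilon$. Hence line 7 always succeeds.

*The regression is accurate.* Now suppose that the set $\Gamma$ of neighbors of $u$ in $O$ has at most $w$ members. Put
$$F(x_O)=\ln\frac{P(X_u=a\mid\sigma,x_O)}{P(X_u=a'\mid\sigma,x_O)}.$$
By (2), $F$ depends only on $x_\Gamma$ and is a combination $\sum_tc_t\phi_t$ of $\mathcal T$. It therefore equals the log odds given $\sigma$ and $x_\Gamma$ alone, and (1) gives $|F|\le(2w+1)\ln(1/\delta)$. Thus at most $s$ coefficients are nonzero, and $\|c\|_1\le L$.

On $[-L,L]$, the second derivative of $\ln(1+e^y)$ is at least $e^{-L}/4$. Hence
$$\mathrm{loss}(\hat F)\ge\mathrm{loss}(F)+\hat{\mathbb E}[\rho\,(\hat F-F)]+\frac{e^{-L}}8\|\hat F-F\|^2,$$
where $\rho=1_E\big(e^F/(1+e^F)-1[X_u=a]\big)$. For each $t\in\mathcal T$, the function $\rho\phi_t$ has mean zero under $P$, is bounded by 1, and depends on at most $2w+r$ variables. The middle term is therefore at least $-2L\varepsilon$. Since $\mathrm{loss}(\hat F)\le\mathrm{loss}(F)+\varepsilon$,
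$$\|\hat F-F\|^2\le8e^L(2L+1)\varepsilon .$$
For small $\varepsilon$, this gives $\|\hat F-F\|+\mu L\le\tau_s/R$.

*One threshold selects the large coefficients.* The $s+1$ open intervals $(\tau_j/R,\ R\tau_j)$ are disjoint. One of them contains no $|c_t|$. Let $\tau$ be its threshold. Call $t$ *large* if $|c_t|\ge R\tau$, and *small* otherwise. A small feature has $|c_t|\le\tau/R$.

We claim that the pass with threshold $\tau$ selects exactly the large features. Suppose this is so before feature $t$, and that $i$ large features have been selected. Put
$$e_i=\frac\tau R+\sum_{t'\text{ small}}|c_{t'}|+\sum_{t'\text{ selected}}|c_{t'}-\hat c_{t'}|.$$
In line 11, write $\hat F=(\hat F-F)+\sum_{t'}c_{t'}\phi_{t'}$. By (3), the features after $t$ contribute at most $\mu L$ to the numerator. For the features before $t$, we have $|\langle g_t,\phi_{t'}\rangle|\le1$. Therefore
$$|z-c_t|\le(2/\gamma)\,e_i .$$
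It follows that $e_{i+1}\le(1+2/\gamma)e_i$. Also $e_0\le(s+1)\tau/R$ and $i\le s$. By the choice of $R$, we obtain $|z-c_t|\le\tau/4$. So $|z|>\tau$ exactly when $t$ is large. There are at most $s$ large features, so the limit on $|I|$ excludes none of them. This proves the claim.

Finally, let $v\in\Gamma$. The link $(u,v)$ has strength at least $\alpha$. For some $\sigma,a,a'$, changing $x_v$ alone therefore changes $F$ by at least $\alpha$ at some point. Some feature involving $v$ then has $|c_t|\ge\alpha/s\ge R\tau$. This feature is selected, and $v$ enters $W$. □

### 4.2 Recognizing a finished variable

Lemma 7 does not promise to find the neighbors of a hub. We must exclude the possibility that a hub has many unknown links whose effects on every small set almost cancel. We first show that a fixed fraction of its neighbors lie in separate pieces of the graph. The proof uses the standard uncrossing of minimum cuts.

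**Lemma 8** *Let $\Gamma$ be a set of $m\ge1$ nodes in a graph of width at most $w$. There are at least $m/(8w+4)$ sets $B$, pairwise disjoint and with no links between them, such that*
$$|\partial B|\le2w\qquad\text{and}\qquad1\le|B\cap\Gamma|\le8w+4 .$$

Proof:

Write $\bar A=A\cup\partial A$. Any two sets $A,A'$ satisfy
$$|\partial(A\cap A')|+|\partial(A\cup A')|\le|\partial A|+|\partial A'|, \tag{4}$$
$$|\partial(A\setminus\bar A')|+|\partial(A'\setminus\bar A)|\le|\partial A|+|\partial A'|. \tag{5}$$
Inequality (4) holds because $|\bar A|$ is a coverage function of $A$. Inequality (5) follows from the inclusion
$$\partial(A\setminus\bar A')\subseteq(\partial A\setminus A')\cup(\partial A'\cap A)$$
and its symmetric counterpart.

Call a set *$i$-admissible*, for an ordering $v_1,\dots,v_m$ of $\Gamma$, if it contains $v_i$ and none of $v_1,\dots,v_{i-1}$. By repeated use of Definition 3, we can choose the ordering so that each $i$ has an admissible set with boundary of size at most $w$. Let $Y_i$ be an $i$-admissible set with smallest boundary and, subject to this, smallest size.

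Say that $i$ and $j$ *conflict* if $v_i\in\partial Y_j$ or $v_j\in\partial Y_i$. There are at most $wm$ conflicting pairs. By Turán's theorem, we can keep at least $m/(2w+1)$ indices with no conflicts among them. Let $i<j$ be two kept indices. Then $v_i\notin\bar Y_j$, and there are two cases.

If $v_j\in Y_i$, then $Y_i\cup Y_j$ is $i$-admissible and $Y_i\cap Y_j$ is $j$-admissible. By (4) and minimality, $Y_j\subset Y_i$.

If $v_j\notin Y_i$, then $v_j\notin\bar Y_i$. Now $Y_i\setminus\bar Y_j$ is $i$-admissible and $Y_j\setminus\bar Y_i$ is $j$-admissible. By (5) and minimality, $Y_i$ and $Y_j$ are disjoint and have no link between them.

The kept sets thus form a forest under inclusion. At least half of them have at most one child. For these, put $B_i=Y_i$ if there is no child, and $B_i=Y_i\setminus\bar Y_j$ if $Y_j$ is the only child. Then $v_i\in B_i$ and $|\partial B_i|\le2w$. The sets $B_i$ are disjoint and have no links between them. There are at least $m/(4w+2)$ of them, and fewer than $m/(8w+4)$ contain more than $8w+4$ members of $\Gamma$. □

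The next lemma extends to unbounded degree the principle, used in [2, 7], that a missing link must show in a small marginal.

**Lemma 9** *There is a $\kappa>0$, computable from $q,r,w,\delta,\alpha$, such that the following holds in situation (★) whenever $|S|\le w_1$. If $u$ has no neighbor in $O$, then $\Delta=0$. Otherwise $\Delta\ge\kappa$.*

Proof:

The first statement follows from (2). For the second, let $\Gamma$ be the set of neighbors of $u$ in $O$, and let $m=|\Gamma|\ge1$. Let $P_{a,\sigma}$ be the distribution of $X_O$ given $X_u=a$ and $X_S=\sigma$. We bound the Kullback-Leibler divergence $KL(P_{a,\sigma}\,\|\,P_{a',\sigma})$ from above and below by multiples of $m$.

*Upper bound.* Put $\ell=\ln(P_{a,\sigma}/P_{a',\sigma})$. By (2), $\ell$ is a sum of functions of cliques of $G[\Gamma]$, each with at most $r-1$ members. In particular, $\ell$ is also the log ratio of the two marginals over $\Gamma$. By (1), $|\ell|\le(m+w_1+1)\ln(1/\delta)$. Its oscillation, meaning its maximum minus its minimum, therefore satisfies
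$$\mathrm{osc}\,\ell\le2m(w_1+2)\ln(1/\delta).$$

Let $A_v$ be the operator that averages uniformly over $x_v$. Write $\ell=\sum_{T\subseteq\Gamma}\ell_T$, where
$$\ell_T=\prod_{v\in T}(1-A_v)\prod_{v\in\Gamma\setminus T}A_v\ \ell .$$
The function $\ell_T$ depends only on $x_T$. It vanishes unless $T$ is a clique with at most $r-1$ members. Let $J_v$ be the uniform average of $|\ell-A_v\ell|$. For each $v\in T$,
$$\|\ell_T\|_\infty\le(2q)^rJ_v .$$
Indeed, averaging $\ell-A_v\ell$ over the variables outside $T$ gives a function bounded by $q^{|T|}J_v$, and each remaining factor $1-A_{v'}$ at most doubles the bound.

Order $\Gamma$ so that each node has at most $w$ earlier neighbors. Each node is then the last member of at most $2^w$ cliques, and $\Gamma$ splits into $w+1$ sets with no internal links. When the variables outside one such set are fixed, $\ell$ is a sum of functions of single variables. Hence the sum of $|\ell-A_v\ell|$ over that set is at most $\mathrm{osc}\,\ell$ at every point. Averaging gives $\sum_vJ_v\le(w+1)\,\mathrm{osc}\,\ell$. Consequently,
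$$\sum_{T\ne\emptyset}\|\ell_T\|_\infty\le c_1m,\qquad c_1=2^{w+1}(2q)^r(w+1)(w_1+2)\ln(1/\delta).$$
The sum of the divergences in the two directions is $\mathbb E_{a,\sigma}\ell-\mathbb E_{a',\sigma}\ell$. Thus, for all $a,a',\sigma$,
$$KL(P_{a,\sigma}\,\|\,P_{a',\sigma})\le c_1m\,\Delta. \tag{6}$$

*Lower bound.* Apply Lemma 8 to $\Gamma$ in $G[O]$, taking boundaries in that graph. By (2), $G[O]$ is an I-map of each $P_{a,\sigma}$. Given the variables outside all the pieces, the pieces are therefore independent, and each depends only on its boundary. The chain rule and the data processing inequality give
$$KL(P_{a,\sigma}\|P_{a',\sigma})\ge\sum_B\sum_yP_{a,\sigma}(X_{\partial B}=y)\ KL\big(P_{a,\sigma}(X_{B\cap\Gamma}\mid y)\,\big\|\,P_{a',\sigma}(X_{B\cap\Gamma}\mid y)\big). \tag{7}$$

Fix a piece $B$ and a node $v\in B\cap\Gamma$. Choose $a,a',b,b',x$ that attain the strength of $(u,v)$, and put $\sigma=x_S$ and $y=x_{\partial B}$. Given $y$, the log ratio of the two distributions of $X_B$ equals, up to a constant, the sum of the terms of $\ell$ that involve $B$. This sum depends on $X_B$ only through $X_{B\cap\Gamma}$. It is therefore also, up to a constant, the log ratio of the two distributions in the last factor of (7). It changes by at least $\alpha$ when $x_v$ changes from $b'$ to $b$. At one of these two points, the log ratio has absolute value at least $\alpha/2$.

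By (1), all the conditional probabilities involved are at least $p=\delta^{w_1+10w+5}$. The two distributions therefore differ by at least $p\alpha/2$ at some point. By Pinsker's inequality, their divergence is at least $p^2\alpha^2/2$. Thus $B$ contributes at least $p^3\alpha^2/2$ to (7) for this choice of $(a,a',\sigma)$.

There are at most $q^{w_1+2}$ such choices. For one of them,
$$KL(P_{a,\sigma}\,\|\,P_{a',\sigma})\ge c_2m,\qquad c_2=\frac{p^3\alpha^2}{2(8w+4)q^{w_1+2}} .$$
Together with (6), this gives $\Delta\ge\kappa:=c_2/c_1$. □

### 4.3 Proof of Theorem 5

Take $\varepsilon$ small enough for Lemma 7. By (1), we may also take it so small that each empirical $\Delta$ is within $\kappa/3$ of its true value, and each empirical strength in line 9 of PEEL is within $\alpha/3$ of its true value.

We maintain the following invariant.

> $K\subseteq G^+$. Every link of $K$ has an end outside $Z$. Every link of $G$ with an end outside $Z$ belongs to $K$.

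It holds initially. For any $Y$ found in line 4, the members of $Y\setminus\{u\}$ are finished, so all their links in $G$ belong to $K$. Thus (★) holds both for $\partial_KY$ and for the larger set $S$ of line 5.

*Some variable passes line 6.* Apply Definition 3 to $Z$, obtaining $u$ and $Y^*$. By (C1), $|\partial_KY^*|\le w$, so line 4 finds some set $Y$ for this $u$. Every finished neighbor of $u$ lies in $Y\cup\partial_KY$. Moreover, $u$ has at most $w$ neighbors in $Z$, since they lie in $\partial_GY^*$. By Lemma 7, every neighbor of $u$ lies in $Y\cup S$. By Lemma 9, $\Delta=0$, and $u$ passes line 6.

*Any variable that passes is treated correctly.* Suppose that $u$ passes line 6. By Lemma 9, it has no neighbor outside $Y\cup S$. Hence $\partial_GY\subseteq S$, and all neighbors of $u$ in $Z$ lie in $S\cap Z$. Let $v\in S\cap Z$.

If $v$ is marked in line 8, then $(u,v)$ is a link of $G^+$ by (C2).

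Otherwise, Menger's theorem provides the set $C$ of line 9, since $u$ and $v$ are not linked in $K$. Put $Q=C\cup(S\setminus\{v\})$. Consider a path of $G$ from $u$ to $v$, other than the direct link, that avoids $S\setminus\{v\}$. Its interior lies in $Y\setminus\{u\}$. It is therefore a path of $K$, and it meets $C$. So $Q$ separates $u$ from $v$ once the direct link is removed.

A clique that contains both $u$ and $v$ has all its other members in $Q$. Summing out the variables outside $Q\cup\{u,v\}$ thus gives
$$P(x_u,x_v,x_Q)=h_1(x_u,x_Q)\,h_2(x_v,x_Q)\,\exp\Big(\sum_{t\text{ involving }u\text{ and }v}\theta_t\phi_t(x)\Big).$$
The strength of $(u,v)$ in this marginal is its strength in $P$, which is either 0 or at least $\alpha$. Line 9 marks $v$ exactly when $(u,v)$ is a link of $G$. The invariant therefore holds after line 10.

After $n$ rounds, $Z$ is empty and $G\subseteq K\subseteq G^+$. By (C3), the algorithm returns $G^+$. □

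## 5 COMPLEXITY ANALYSIS

**Theorem 10** *There is a computable $f=f(q,r,w,\delta,\alpha)$ with the following property. Under the assumptions of Theorem 5, PEEL returns $G^+$ with probability at least $1-\xi$ from $M=\lceil f\ln(n/\xi)\rceil$ independent cases. Its running time is at most $f\cdot(n^rM)^{O(1)}$, where the constant in the exponent is absolute.*

Proof:

There are at most $(qn+1)^{m_0}$ assignments to sets of at most $m_0$ variables. The dataset is $\varepsilon$-accurate if the frequency of each is within $\varepsilon q^{-m_0}$ of its probability. By Hoeffding's inequality and a union bound, the stated number of cases suffices.

PEEL has $n$ rounds and tries at most $n$ variables in each. A trial uses polynomially many flow computations and one call of each function. The function *lookahead* examines $O(n^{r-1})$ sets, with a table of bounded size for each. In *candidates*, we have $|\mathcal T|\le(qn)^{r-1}$, and the loops of lines 2 and 8 have bounded length. Each iteration of line 2 solves one convex minimization to accuracy $\varepsilon$ and at most $|\mathcal T|^2$ convex quadratic programs. All have dimension $O(|\mathcal T|)$ and are solvable in polynomial time [15]. □

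The algorithm never enumerates the $n^w$ possible separators, and it never performs inference in the learned model. For fixed $q,r,\delta,\alpha$, the constants above make $f$ doubly exponential in $w$. We have not tried to optimize them.

Theorem 5 requires only accurate marginals. After increasing $f$, Theorem 10 therefore remains true when an adversary replaces a fraction $\varepsilon/4$ of the cases. This fraction does not depend on $n$.

**Corollary 11** *Let $P$ be a $\delta$-positive PDM of order $r$. Suppose that its minimal I-map has treewidth at most $w$ and that every link has strength at least $\alpha$. Given these bounds, a chordal I-map whose largest clique is as small as possible can be learned, with probability at least $1-1/n$, from $f\log n$ cases in time $f\,n^{O(r)}$. Here $f$ depends only on $q,r,w,\delta,\alpha$.*

Proof:

The chordal I-maps of $P$ are the chordal supergraphs of $G$. Let $H$ be one with smallest maximum clique size. Two nodes that are not linked in $H$ are separated in $H$, and hence in $G$, by at most $w$ nodes. Thus $G^+\subseteq H$, and $G^+$ has the same treewidth as $G$. Learn $G^+$ by Theorem 10. Bodlaender's algorithm [1] then finds an optimal tree decomposition of it, in time linear in $n$ for fixed $w$. □

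The tables of the resulting DMN can be estimated from the data in the usual way.

## 6 LIMITS OF THE RESULT

The exponent must grow with $r$ if sparse noisy parity is hard. Let the variables take values $\pm1$, and let $P(x)\propto\exp(\beta\prod_{v\in T}x_v)$ for an unknown set $T$ of $r$ variables and a fixed $\beta>0$. For $r\ge3$, the variables of $T$ form a full PI model. The domain satisfies our assumptions with $w=r-1$, and $G^+$ is the clique on $T$. As observed in [3, 10], learning this graph solves the sparse parity problem with noise. An exponent $o(r)$ in Theorem 10 would give an $n^{o(r)}$ algorithm for that problem, and none is known.

The second limit explains why we learn $G^+$ rather than $G$.

**Proposition 12** *Even with $q=r=w=2$ and fixed positive $\delta$ and $\alpha$, learning $G$ itself with probability $2/3$ requires $\Omega(n)$ cases.*

Proof:

Use values $\pm1$. Let $u$ and $v$ be independent and uniform. Give them $2k$ common children, with
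$$P(z_i\mid u,v)=\frac{\exp\big(z_i(u+s_iv)\big)}{2\cosh(u+s_iv)} .$$
Up to a constant,
$$\ln P=\sum_iz_i(u+s_iv)-uv\sum_i\psi(s_i),\qquad \psi(y)=\frac12\ln\frac{\cosh(1+y)}{\cosh(1-y)} .$$
The function $\psi$ is odd, and $\psi'\ge0.1$ on $[1,2]$.

In $P_0$, let $k$ of the $s_i$ equal 1 and the others equal $-1$. Then $(u,v)$ is not a link. In $P_1$, replace each 1 by $1+1/k$. Then $(u,v)$ is a link of strength at least $0.4$. Both models have order 2 and treewidth 2. Both are $(1+e^6)^{-1}$-positive, and all their other links have strength at least 4.

Each changed child contributes at most $1/(2k^2)$ to $KL(P_0\|P_1)$, so this divergence is at most $1/(2k)$. By Pinsker's inequality, distinguishing the two models with probability $2/3$ requires at least $4k/9$ cases. □

In this example, for $k\ge2$, every chordal I-map with smallest cliques contains the link $(u,v)$ in any case.

## 7 CONCLUSION

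We have shown that, in uniformly positive domains with links of strength bounded below, the exponent of structure learning is governed by the order of the interactions. The treewidth affects only a constant factor, and no bound on the degree is needed. The algorithm uses logarithmically many cases and makes no assumption about PI submodels or their embedding. The same proof covers all graphs of bounded $\infty$-admissibility, and so treats bounded treewidth and bounded degree together.

The result is theoretical, and its constants are far too large for practical use. We do not know whether the dependence on $w$ can be made singly exponential. We also do not know whether an exponent independent of $w$ is possible when tables may contain zeros.
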